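# Feedback Breaks the Overlap Barrier: Distribution-Free Confidence Sets for Designs Far from the Training Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to design proteins is to fit a model to $n$ labeled sequences from a library, then tilt the library toward high predictions. Weighted conformal prediction gives confidence sets for the fitness of such designs, but the sets become vacuous once the Kullback–Leibler (KL) divergence of the tilt exceeds $\log n$. If the tilt is fixed in advance, no distribution-free method does better. We show that this barrier can be crossed when the tilt is learned from the data, because the fitness landscape cannot depend on the sampling noise in the fitted model. For linear models on libraries with independent sites, we construct signed calibration weights whose confidence sets have finite-sample coverage for every landscape and are asymptotically tight. For a Gaussian library with $d>n$ features, and any learner whose coefficients lie in the span of its training inputs, they reach divergence

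$$\frac{\sqrt{(d/n)^2-1}}{\operatorname{arcosh}(d/n)}\,\log n .$$

A matching lower bound shows that this constant is sharp. If a small fixed amount of overcoverage is allowed, the divergence can be a power of $n$.

## 1 Uncertainty quantification far from the training data

A protein engineer measures the fitness of $n$ sequences from a library, fits a regression model, and samples new sequences that the model scores highly. With few measurements and many parameters, much of the fitted model is noise, so she has to push hard to gain anything. Her designs then resemble nothing she has measured. What can she still guarantee about them, if she assumes nothing about how sequence determines fitness?

Fannjiang, Bates, Angelopoulos, Listgarten and Jordan [1] formalized this setting as *feedback covariate shift* (FCS). The training data determine the distribution of the designed input, while the *label law* $P_{Y\mid X}$ stays fixed. They constructed conformal confidence sets that are valid under FCS. They also observed that for aggressive designs the sets often contain every possible fitness. We ask how far a design can go before informative inference becomes impossible.

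### 1.1 Coverage and the overlap barrier

**Definition 1.** A confidence set $C$, computed from labeled data, has *coverage* at level $\alpha$ if
$$\mathbb P\big(Y_{\rm test}\in C(X_{\rm test})\big)\ge 1-\alpha$$
for every label law. The probability is over the labeled data and the designed point.

Existing methods obtain coverage by weighting labeled points with likelihood ratios. Such weights require about $e^{\rm KL}$ samples, where KL is the divergence of the design distribution from the library [3]. We call the resulting limit, ${\rm KL}\approx\log n$, the *overlap barrier*.

For a fixed design distribution the barrier is real. Beyond it, the designs fall in a region that contains no labeled point, and the label law may do anything there. Under feedback, however, that region is random, and the label law must be fixed before the region is drawn. Our results quantify what this order of events is worth.

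### 1.2 Our contributions

We study the exponentially tilted designs of [1], for linear models on libraries with independent sites.

First, we show that sampling noise in the fitted model makes the law of designed fitness a slowly growing analytic function of the inverse temperature, whatever the label law (Theorem 1).

Second, we turn this into explicit signed weights. They give valid and tight confidence sets beyond the overlap barrier (Theorem 2). The guarantees hold conditionally on the labeled data with high probability, and the temperature may be selected after inspecting the sets. The method holds out a vanishing fraction of the labels and never refits the model.

Third, we determine the new limit exactly. For minimum-norm least squares on a Gaussian library, tight distribution-free inference is possible below the threshold in the abstract and impossible above it (Proposition 2 and Theorem 3).

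### 1.3 Prior work

Weighted conformal prediction [2] and its extension to FCS [1] have been developed for cross-validation [5], multiple rounds of design [6, 7], policy selection [9], offline optimization [10] and predictive distributions [11]. Closest to our goal, Fannjiang and Park [8] infer properties of the distribution of designed labels in order to choose a design algorithm. They note that their evidence deteriorates as the designs move away from the labeled data. All of these methods rely on likelihood-ratio weights. Li [12] proves that a weighted conformal rule is optimal among rules valid for all weighted-exchangeable laws. That result concerns a fixed shift, so it does not apply to our sets. To our knowledge, no earlier work obtains distribution-free inference beyond the overlap barrier from feedback.

Several of our tools have precedents. Kong and Valiant [13] estimate the performance of the best linear model from too few samples to learn it. Signed weights and analytic continuation are used to predict unseen species [14, 15]. Our contour formula is of Carleman's type [16], and stable extrapolation of analytic functions is studied in [17, 18]. Those works assume a growth bound on the function, whereas we derive one from the learner. The derivation uses a localization step in the spirit of [19] and a two-replica calculation of the kind used for random energy models at complex temperature [20]. Hermite functions appear in lower bounds for normal mixtures in [21].

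## 2 Confidence sets beyond the overlap barrier

### 2.1 Libraries, learners and designs

Fix constants $B\ge1$ and $\eta\in(0,1/8]$.

**Library.** The input distribution $P_X$ on $\mathbb R^d$ is known, and $d\le n^B$. It is either $N(0,I_d)$ or a product of independent blocks, each with mean zero, identity covariance and Euclidean norm at most $B$. The second case includes the uniform library on $\{-1,1\}^d$. After whitening the one-hot encoding, it includes every library with independent sites and letter probabilities at least $B^{-2}$.

**Learner.** The training set $D$ consists of $n$ i.i.d. draws from $P_X\times P_{Y\mid X}$, together with any random seed of the learner. The learner returns a linear model, and $u=u(D)$ is the unit vector along its coefficients. We call $T=\langle u,X\rangle$ the *prediction*. A further $m=\lceil n/\log n\rceil$ labeled draws are held out for calibration.

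By *ridge regression* we mean $u=\hat\beta/|\hat\beta|$, where
$$\hat\beta=A^{-1}\sum_{i\le n}X_iY_i,\qquad A=\sum_{i\le n}X_iX_i^\top+n\nu I .$$
For this learner we assume $\nu\in[1/B,B]$ and $d\le Bn$, and labels are clipped to $[-1,1]$ for fitting. A subscript $-i$ omits point $i$ from the sums.

**Design.** For an inverse temperature $\lambda\ge0$, the designed input is drawn from
$$Q_\lambda(dx)=e^{\lambda\langle u,x\rangle-\psi(\lambda)}P_X(dx),\qquad \psi(\lambda)=\log\int e^{\lambda\langle u,x\rangle}P_X(dx).$$
Put $\ell=n^{1/200}$ and
$$V=\max_{|\sigma|\le2\ell}\psi''(\sigma)\in[1,B^2].$$
The analyst can compute $V$. It equals $1$ for the Gaussian and uniform binary libraries. For $\lambda\le2\ell$ we have ${\rm KL}(Q_\lambda\|P_X)\le V\lambda^2/2$, with equality for the Gaussian library. For any library, if the blocks of $u$ have norms $o(1/\ell)$, then $V\to1$ and the divergence is $(1+o(1))\lambda^2/2$.

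**Score.** Let $S(x,y)$ be a real score function that does not depend on the data. For example, $S(x,y)=-y$ gives a lower confidence bound on fitness. Our target is
$$F_\lambda(t)=\mathbb P\big(S(X_{\rm test},Y_{\rm test})\le t\mid D\big),\qquad X_{\rm test}\sim Q_\lambda .$$
An oracle that knew the label law would threshold the score at the $(1-\alpha)$-quantile of $F_\lambda$. We call a threshold $\hat t$ *tight* if $F_\lambda(\hat t)\to1-\alpha$ in probability.

### 2.2 Where likelihood-ratio weights stop

The following proposition records the barrier. Part (a) is an argument in the style of Bahadur and Savage [4]. All proofs are in Appendix A1.

**Proposition 1.** *Let the library be Gaussian and let $n\to\infty$.*

*(a) Suppose $u$ is nonrandom and $\lambda^2/2\ge(1+\eta)\log n$. Every confidence set with coverage satisfies $\mathbb P(y\in C(X_{\rm test}))\ge1-\alpha-o(1)$, for every $y$ and every label law.*

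*(b) For such $\lambda$ and any learner, the split conformal set of [1, 2] is $\mathbb R$ with probability tending to one.*

*(c) Suppose the design is the tilt by $e^{\lambda'\langle\hat\beta,x\rangle}$, where $\hat\beta$ is the ridge fit and $0\le\lambda'\le\log n$. With probability tending to one, the full conformal set of [1] is $\mathbb R$ whenever the design's divergence is at least $(1+\eta)\log n$.*

### 2.3 Sampling noise forces cancellation

We measure the noise in a learner by how well a fixed direction can anticipate its output.

**Definition 2.** A quantity $\rho_D\ge0$, which may depend on $D$ and on the label law, is an *alignment bound* if
$$\mathbb P\big(\langle u,e\rangle>\rho_D\big)\le\exp(-n^{1/10})\quad\text{for every fixed unit vector } e .$$

Section 3 supplies such bounds for standard learners, with no assumption on the label law.

For a complex inverse temperature $z=\sigma+i\omega$, define
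$$M_t(z)=\mathbb E\big[e^{z\langle u,X\rangle}\mathbf 1\{S(X,Y)\le t\}\mid D\big],$$
where $(X,Y)$ is a fresh labeled draw from the library. Then $F_\lambda(t)=M_t(\lambda)e^{-\psi(\lambda)}$, and trivially $|M_t(z)|\le e^{\psi(\sigma)}$. To come close to this bound at large $\omega$, the label law would have to oscillate in phase with $\omega\langle u,x\rangle$. It cannot do so without knowing $u$.

**Theorem 1.** *Let $n\ge n_0(B)$. For every learner, label law, score and alignment bound, with probability at least $1-1/n$,*
$$|M_t(\sigma+i\omega)|\le3\exp\Big\{\psi(\sigma)-\tfrac12(1-\rho_D^2)\,\omega^2\Big\}\tag{1}$$
*for all $t\in\mathbb R$ and all $|\sigma+i\omega|\le\ell$.*

### 2.4 Signed weights

The calibration data estimate $M_t(z)$ accurately for moderate $|z|$. Inequality (1) lets us continue that estimate to real temperatures at which importance weighting fails.

For $r\in(0,1)$ define
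$$\kappa(r)=\frac{\sinh s}{s},\qquad s=\operatorname{arcosh}(1/r).$$
This function exceeds $1$ and increases without bound as $r$ decreases. Given $\rho$, set
$$r=1-\frac{1-\rho^2}{V},\qquad K=\Big\lfloor\frac{(1-\eta)\log n}{s}\Big\rfloor .$$
Thus $r=\rho^2$ when $V=1$. With $\gamma>0$ the constant in Theorem 2, call $(\rho,\lambda)$ *admissible* if
$$n^{-\gamma}\le\rho\le1-\eta\qquad\text{and}\qquad \frac{V\lambda^2}{2}\le(1-2\eta)\,\kappa(r)\log n .\tag{2}$$

**The weights.** If $V\lambda^2\le\frac34\log n$, we use the ordinary weight $W(\tau)=e^{\lambda\tau-\psi(\lambda)}$. Otherwise, define
$$\Psi(z)=\psi(\lambda)+\psi'(\lambda)(z-\lambda)+\tfrac V2(z-\lambda)^2,\qquad z(w)=\Big(\frac{2K}{V\sinh s}\Big)^{1/2}\sinh w,$$
$$\Phi(w)=K\Big[w-s+\frac{\cosh s-\cosh(2w-s)}{2\sinh s}\Big].$$
Let $w_0>0$ solve $z(w_0)=\lambda$, and put
$$W(\tau)=\frac1{2\pi}\int_0^{2\pi}\frac{\exp\{z(w)\tau-\Psi(z(w))+\Phi(w_0)-\Phi(w)\}}{e^{w_0-w}-1}\,d\varphi,\qquad w=\frac s2+i\varphi .\tag{3}$$
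This weight is real, by conjugate symmetry, but may be negative. With $T_i$ and $S_i$ the calibration predictions and scores, our estimate is
$$\hat F_\lambda(t)=\frac1m\sum_{i=1}^mW(T_i)\,\mathbf 1\{S_i\le t\}.$$

**Theorem 2.** *There are $\gamma,c>0$ and $n_0$, depending only on $B$ and $\eta$, with the following property. Let $n\ge n_0$, and take any learner, label law, score and alignment bound. With probability at least $1-n^{-\eta/2}$,*
$$\sup_t|\hat F_\lambda(t)-F_\lambda(t)|\le\varepsilon:=e^{-cK}$$
*simultaneously for all admissible $(\rho,\lambda)$ with $\rho\ge\rho_D$.*

The error is polynomially small for constant $\rho$. It tends to zero whenever $\rho=n^{-o(1)}$.

**The confidence set.** Theorem 2 leads to the following procedure.

> **Algorithm 1.**
> 1. Choose $\rho$ so that $\mathbb P(\rho<\rho_D)\le n^{-1/2}$ for every label law.
> 2. Choose $\lambda$ by any rule that uses the training and calibration data, and draw $X_{\rm test}\sim Q_\lambda$.
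> 3. If $n<n_0$, $\alpha<n^{-\eta/4}$, or (2) fails, return $\mathbb R$.
> 4. Otherwise set $\hat t=\min\{t:\hat F_\lambda(t)\ge1-\alpha+2\varepsilon\}$, with $\min\emptyset=\infty$. Return $\{y:S(X_{\rm test},y)\le\hat t\}$.

**Corollary 1.** *Algorithm 1 has coverage. Moreover, with probability at least $1-2n^{-\eta/2}$, whenever step 4 is reached,*
$$1-\alpha\le\mathbb P\big(Y_{\rm test}\in C(X_{\rm test})\mid\text{all labeled data}\big)\le1-\alpha+3\varepsilon .$$
*The upper bound assumes that $S(X,Y)$ has no atoms.*

Step 2 allows the use recommended in [1], in which the engineer picks a temperature by comparing confidence sets.

**Conditioning on the prediction.** The threshold can also adapt to the model's prediction for the individual design. Let $\tilde T=\langle u,X_{\rm test}\rangle+K^{-1/4}G$, with $G$ an independent standard normal variable.

**Corollary 2.** *There is an explicit threshold $\hat t(\tilde T)$ such that, on the event in Corollary 1, coverage conditional on the labeled data and on $\tilde T$ is at least $1-\alpha$. If the score has no atoms, the excess coverage averaged over $\tilde T$ is $O(\exp(-\frac23K^{1/7}))$.*

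**Relationship with standard covariate shift.** Conditionally on $D$, the calibration and designed data obey standard covariate shift, as noted in [1]. This does not contradict Proposition 1(a). For each realized $u$ there is a label law that defeats our weights, but each label law defeats them for only a small fraction of training sets.

## 3 How far can a design go?

### 3.1 More features than labels

Many learners return coefficients in the span of their training inputs. Examples include minimum-norm least squares, linear or logistic regression with a ridge penalty, linear support vector machines, and gradient descent on a linear model started at zero. Hyperparameters may be tuned on $D$ in any way.

**Proposition 2.** *Suppose $d\ge(1+\eta)n$, $n\ge n_0(B,\eta)$, and $u$ lies in the span of the training inputs. Then*
$$\rho_D=\big[(1+n^{-1/8})\,n/d\big]^{1/2}$$
*is an alignment bound for every label law.*

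For the Gaussian and uniform binary libraries, Algorithm 1 is therefore valid and tight for $\lambda^2/2$ up to any fixed fraction of $\kappa(n/d)\log n$, provided $d/n=n^{o(1)}$. The factor gained over the overlap barrier is as follows.

| $d/n$ | 2 | 5 | 10 | 50 | 100 |
|---|---|---|---|---|---|
| $\kappa(n/d)$ | 1.32 | 2.14 | 3.32 | 10.9 | 18.9 |

For a Gaussian library, likelihood-ratio weights would need about $n^{\kappa(n/d)}$ calibration labels to handle the same designs. If $d=n^{1+\delta}$ for a small fixed $\delta$, our sets reach divergence of order $n^\delta$, with overcoverage $e^{-\Omega(1/\delta)}$.

**Effect on fitness.** The extra range can decide whether a certified design improves on the library at all. Take a Gaussian library, $Y=\langle\theta,X\rangle$ with $|\theta|=1$, and minimum-norm least squares. Given $D$, designed fitness is normal with variance one and mean $(1+o_{\mathbb P}(1))\lambda\sqrt{n/d}$. Let $d\sim n\log^2n$. Within the overlap barrier, the mean improvement tends to zero. Algorithm 1 certifies an improvement of order $\sqrt{\log n/\log\log n}$ standard deviations, without assuming that the landscape is linear.

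### 3.2 The threshold is sharp

**Theorem 3.** *Let the library be Gaussian, let $d/n\to a\in(1,\infty)$, and let the learner be minimum-norm least squares. Take $S(x,y)=y$ and $\lambda^2/2=\kappa'\log n$, with $\kappa'>\kappa(1/a)$. For each $\alpha\in(0,1)$ there is $\Delta>0$ such that the following hold for all large $n$.*

*(a) For every estimator $\hat F$, some label law gives $\mathbb P(\sup_t|\hat F(t)-F_\lambda(t)|\ge\Delta)\ge1/3$.*

*(b) For every upper confidence bound $U$ with coverage, some label law gives $\mathbb P(F_\lambda(U)\ge1-\alpha+\Delta)\ge\Delta$.*

*Here $\hat F$ and $U$ may be randomized and may use all labeled data and $X_{\rm test}$. The label laws can be chosen so that $Y$ has no atoms and is bounded uniformly in $n$.*

Together with Corollary 1 and Proposition 2, this identifies $\kappa(n/d)\log n$ as the threshold for tight distribution-free inference for this learner. In particular, the function $\kappa$ in (2) cannot be increased at any point.

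### 3.3 Ridge regression with fewer features than labels

When $d\le n$, the span of the inputs need not constrain $u$. For ridge regression, an alignment bound can instead be estimated. Let
$$H_i=X_i^\top A_{-i}^{-1}X_i,\qquad \bar h=\mathbb E(1+H_1)^{-1}.$$
The number $\bar h$ does not involve the labels and is known. Using clipped labels, put
$$\hat\rho^{\,2}=\frac1{|\hat\beta|^2}\Big(\frac{\bar h}{\bar h+\nu}\cdot\frac1m\sum_{\text{calibration}}Y_i\langle\hat\beta,X_i\rangle+n^{-1/5}\Big)_+,$$
with $\hat\rho=\infty$ if $\hat\beta=0$.

**Proposition 3.** *For ridge regression, $n\ge n_0(B)$ and every label law, there is an alignment bound with $\mathbb P(\hat\rho<\rho_D)\le n^{-1/2}$. If also $d\ge n/B$ and the clipped label satisfies $\mathbb EY^2\ge1/B$, then $\hat\rho\le1-c'$ with probability tending to one, where $c'>0$ depends only on $B$.*

Take $\rho=\max(\hat\rho,n^{-\gamma})$ and $\eta$ small. For a Gaussian library, Algorithm 1 then has a strictly larger range than full conformal prediction, at every fixed ratio $d/n$ and for every such label law.

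## 4 Discussion

Dependence between the training data and the design is usually treated as an obstacle to inference. Our results show that it also limits how adversarial a fixed landscape can be. The divergence of the realized design therefore does not, by itself, determine whether its fitness can be predicted.

The results have limits. The constants in the finite-sample guarantee are computable but large, and we make no claim about performance at the sample sizes used in [1]. Sharpness is proved for Gaussian libraries with $d$ proportional to $n$. The fitted model must be additive across sites, although the true landscape may have arbitrary interactions. Thus the pairwise models and neural networks in the main experiments of [1] are not covered. The proof of Theorem 2 uses the model only through (1) and the bound on $\psi''$, so establishing those two properties for richer models would extend the method.

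## A1 Proofs

Unless stated otherwise, constants depend only on $B$ and $\eta$, and $n$ is sufficiently large. We treat each Gaussian coordinate as a block, and write $a_j$ for the $j$th block of a vector $a$. Each block has dimension at most $B^2$.

Let $k(a)=\log\mathbb Ee^{\langle a,X\rangle}=\sum_jk_j(a_j)$. The Hessian of $k_j$ is the covariance of a tilted block. Under any tilt, a centered block is standard normal or bounded by $2B$, so its third and fourth moments are bounded. Hence
$$0\preceq\nabla^2k_j\preceq B^2I,\qquad\|\nabla^2k_j(a_j)-I\|\le C|a_j|,\qquad0\le k(a)\le B^2|a|^2/2.\tag{A1}$$

### A1.1 Proof of Theorem 1

We first show that any event can be reweighted so that $u$ concentrates in every fixed direction.

**Lemma A1.** *Let $E$ be an event of positive probability and let $N>0$. There is a probability measure $\mathbb P_*$ supported on $E$, with $d\mathbb P_*/d\mathbb P\le e^N/\mathbb P(E)$, such that $v=\mathbb E_*u$ satisfies*
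$$\mathbb P_*\big(|\langle u-v,e\rangle|>t\big)\le2e^{-Nt^2}\qquad(|e|\le1,\ t>0).$$

*Proof.* The function $G(v)=\mathbb E[\mathbf 1_Ee^{-N|u-v|^2}]$ is continuous and vanishes at infinity. Let $v$ maximize it, and set
$$d\mathbb P_*=\mathbf 1_Ee^{-N|u-v|^2}\,d\mathbb P/G(v).$$
The density bound follows from $G(v)\ge G(0)=e^{-N}\mathbb P(E)$. For every vector $h$, the inequality $G(v+h/(2N))\le G(v)$ reads
$$\mathbb E_*e^{\langle h,u-v\rangle}\le e^{|h|^2/(4N)}.$$
Expanding at $h=0$ gives $\mathbb E_*u=v$. Chernoff's bound gives the tail estimate. ∎

We may assume $\rho_D\le1$, since $\min(\rho_D,1)$ is also an alignment bound. Fix $g:\mathbb R^d\to[0,1]$, a number $\rho_0\in[0,1]$, and $z=\sigma+i\omega$ with $|z|\le\ell$. Put $M_g(z)=\mathbb E_X[g(X)e^{z\langle u,X\rangle}]$ and
$$E=\Big\{\rho_D\le\rho_0,\quad|M_g(z)|e^{-k(\sigma u)}\ge2e^{-(1-\rho_0^2)\omega^2/2}\Big\}.$$
We claim that $\mathbb P(E)\le e^{-\ell^3}$. Suppose otherwise.

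**Step 1: localization.** Apply Lemma A1 with $N=\ell^{11}$. Since $n^{1/10}=\ell^{20}$, every unit vector $e$ satisfies
$$\mathbb P_*(\langle u,e\rangle>\rho_0)\le\exp(\ell^{11}+\ell^3-\ell^{20})\le\ell^{-4}.$$
Taking $e$ along $v$ gives $|v|\le\rho_0+\ell^{-4}$. Also $|v|\le1$.

Draw $u,u'$ independently from $\mathbb P_*$, and write $\xi=u-v$ and $\xi'=u'-v$. These vectors have norm at most $2$. Call the pair *good* if all their coordinates are at most $\ell^{-4}$ in absolute value and
$$|\langle\xi,\xi'\rangle|,\ |\langle\xi,v\rangle|,\ |\langle\xi',v\rangle|\le2\ell^{-4}.$$
By Lemma A1, the pair fails to be good with probability at most $(4d+6)e^{-\ell^3}$. A good pair satisfies
$$\max_j\big(|\xi_j|+|\xi_j'|\big)=O(\ell^{-4}),\qquad\langle u,u'\rangle\le\rho_0^2+O(\ell^{-4}).\tag{A2}$$

**Step 2: removing the label law.** Choose $\vartheta(u)$ of modulus one with $\vartheta(u)M_g(z)=|M_g(z)|$, and put
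$$L(x)=\mathbb E_*\big[\vartheta(u)e^{z\langle u,x\rangle-k(\sigma u)}\big].$$
Since $\mathbb P_*$ is supported on $E$, and $g$ does not depend on $u$,
$$2e^{-(1-\rho_0^2)\omega^2/2}\le\mathbb E_X[g(X)L(X)]\le\mathbb E_X|L(X)|.$$
Apply Cauchy–Schwarz with the probability density $e^{\sigma\langle v,x\rangle-k(\sigma v)}$, and expand $|L|^2$. This gives
$$4e^{-(1-\rho_0^2)\omega^2}\le\mathbb E_X\big[|L(X)|^2e^{k(\sigma v)-\sigma\langle v,X\rangle}\big]\le\mathbb E_*\Gamma(u,u'),\tag{A3}$$
where, with $p=\sigma(u+u'-v)$ and $q=\omega(u-u')$,
$$\Gamma(u,u')=e^{k(p)+k(\sigma v)-k(\sigma u)-k(\sigma u')}\;\big|\mathbb E_Xe^{\langle p+iq,X\rangle-k(p)}\big|.$$

**Step 3: bounding $\Gamma$.** We have $|p|\le3\ell$ and $|q|\le2\ell$. By (A1), every pair satisfies $\Gamma\le e^{5B^2\ell^2}$.

For a good pair, the exponent in the first factor of $\Gamma$ equals
$$\sigma^2\sum_j\int_0^1\!\!\int_0^1\xi_j^\top\nabla^2k_j\big(\sigma(v_j+t\xi_j+t'\xi_j')\big)\,\xi_j'\,dt\,dt' .$$
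By (A1), (A2) and Cauchy–Schwarz, this is
$$\sigma^2\langle\xi,\xi'\rangle+O\Big(\ell^3\sum_j|\xi_j||\xi_j'|\big(|v_j|+|\xi_j|+|\xi_j'|\big)\Big)=O(1/\ell).$$

The second factor is the modulus of a characteristic function under the library tilted by $p$. If $X,X'$ are independent draws from that tilt, its square is $\prod_j\mathbb E\cos\langle q_j,X_j-X_j'\rangle$, and each term is nonnegative. The inequality $\cos t\le1-t^2/2+t^4/24$ and (A1) bound this product by
$$\exp\Big\{-|q|^2+C\sum_j|q_j|^2\big(|p_j|+|q_j|^2\big)\Big\}.$$
The sum is $O(1/\ell)$, because $\max_j|q_j|=O(\ell^{-3})$. Moreover, $|q|^2=2\omega^2(1-\langle u,u'\rangle)$. By (A2), a good pair therefore satisfies
$$\Gamma\le\exp\{-(1-\rho_0^2)\omega^2+O(1/\ell)\}.$$

The remaining pairs contribute at most $(4d+6)e^{5B^2\ell^2-\ell^3}=o(e^{-\ell^2})$ to the expectation. Thus $\mathbb E_*\Gamma\le2e^{-(1-\rho_0^2)\omega^2}$. This contradicts (A3) and proves the claim.

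**Step 4: uniformity.** Let $g_t(x)=\mathbb P(S(x,Y)\le t\mid X=x)$, so that $M_t=M_{g_t}$. Put $\delta=e^{-\ell^{5/2}}$. The family $(g_t)$ is monotone, so
$$\|g_t-g_{t'}\|_{L^2(P_X)}^2\le|\mathbb Eg_t-\mathbb Eg_{t'}|.$$
It therefore has a nonrandom $\delta$-net of size $O(\delta^{-2})$. Take also a $\delta$-net of the disc $|z|\le\ell$, and a grid of mesh at most $\ell^{-3}$ for $\rho_0$ that includes $1$. The union of the corresponding events $E$ has probability $O(\ell^5\delta^{-4}e^{-\ell^3})\le1/n$.

Rounding $\rho_D$ up to the grid changes the exponent in (1) by at most $1/\ell$. By (A1), moving $g_t$ and $z$ to their nets changes each side of (1) by at most $\delta e^{C\ell^2}$. This is negligible relative to the right side, which is at least $e^{-\ell^2/2}$. Increasing the constant from $2$ to $3$ absorbs both errors. ∎

### A1.2 Proof of Theorem 2

Let $\hat M_t(z)=m^{-1}\sum_ie^{zT_i}\mathbf 1\{S_i\le t\}$.

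**Lemma A2.** *For $R\ge1$,*
$$\mathbb E\Big[\sup_{t,\ |z|\le R}|\hat M_t(z)-M_t(z)|^2e^{-\psi(2\operatorname{Re}z)}\ \Big|\ D\Big]\le CR^4/m .$$

*Proof.* Fix $z$ and symmetrize. After sorting the scores, the supremum over $t$ is bounded by the maximum modulus of a martingale with independent random signs. Doob's inequality gives
$$\mathbb E\big[\sup_t|\hat M_t(z)-M_t(z)|^2\mid D\big]\le16e^{\psi(2\operatorname{Re}z)}/m .$$
Each $\hat M_t-M_t$ is entire, so its squared modulus at $z$ is at most its average over the disc of radius $1/R$ about $z$. Since $|\psi'(\sigma)|\le B^2|\sigma|$, the quantity $\psi(2\operatorname{Re}z)$ varies by $O(1)$ on this disc. The supremum in the lemma is thus at most
$$CR^2\int_{|z|\le R+1}\sup_t|\hat M_t(z)-M_t(z)|^2e^{-\psi(2\operatorname{Re}z)}\,d^2z .$$
Taking expectations proves the lemma. ∎

Take $\gamma\le\min(\eta/20,1/400)$, to be reduced below, and put $R=n^{2\gamma}\le\ell$. By Theorem 1, Lemma A2 and Markov's inequality, with probability at least $1-n^{-\eta/2}$ we have both (1) and
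$$|\hat M_t(z)-M_t(z)|\le n^{-(1-\eta)/2}e^{\psi(2\sigma)/2}\qquad(t\in\mathbb R,\ |z|\le R).\tag{A4}$$
The rest of the proof is deterministic, so it applies to all admissible pairs with $\rho\ge\rho_D$ at once.

For use in Corollary 2, we prove a slightly stronger statement. Let $z_0=\lambda+i\omega_0$ with $|\omega_0|\le K^{1/3}$. We estimate
$$F_\lambda(t;\omega_0)=M_t(z_0)e^{-\psi(\lambda)}$$
to within $\varepsilon$. The theorem is the case $\omega_0=0$.

**Step 1: the parameters.** Admissibility gives $n^{-2\gamma}\le r\le1-\eta/B^2$. Hence $s_0\le s\le3\gamma\log n$ for a constant $s_0>0$, and
$$(1-\tfrac32\eta)\log n\le Ks\le(1-\eta)\log n .\tag{A5}$$
In particular, reducing $\gamma$ makes $K$ larger than any prescribed constant. The constants in the bounds below do not depend on $\gamma$. We choose $\gamma$ after them, and $n_0$ last.

Since $Vz(s)^2=2K\sinh s$, conditions (2) and (A5) give
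$$\lambda^2\le(1-\eta/2)\,z(s)^2.\tag{A6}$$
On the strip $s/2\le\operatorname{Re}w\le s$,
$$|z(w)|^2\le2K\cosh s\coth s\le C\rho^{-2}\log n\le R^2 .$$
Thus (1) and (A4) apply on the image of this strip.

**Step 2: two envelopes.** Taylor's theorem gives $\psi\le\Psi$ on $[-2\ell,2\ell]$. In particular, $\Psi(0)\ge0$. Since $\Psi$ is quadratic, for $|\sigma|\le\ell$ we get
$$\tfrac12\psi(2\sigma)-\Psi(\sigma)\le\tfrac12\Psi(2\sigma)-\Psi(\sigma)=\tfrac12V\sigma^2-\tfrac12\Psi(0)\le\tfrac12V\sigma^2.\tag{A7}$$

If $V\lambda^2\le\frac34\log n$, use the estimate $\hat M_t(z_0)e^{-\psi(\lambda)}$. By (A4) and (A7) at $\sigma=\lambda$, its error is at most $n^{-(1-\eta)/2+3/8}\le n^{-1/16}$. This is at most $e^{-cK}$, because $K\le(\log n)/s_0$.

From now on assume $V\lambda^2>\frac34\log n$. Put $h_t=M_te^{-\Psi}$ and $\hat h_t=\hat M_te^{-\Psi}$. We have $\operatorname{Re}\Psi(z)=\Psi(\sigma)-V\omega^2/2$ and $V-(1-\rho^2)=rV$. So (1), (A4), (A5) and (A7) give, for $|z|\le R$,
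$$|h_t(z)|\le3e^{rV\omega^2/2},\qquad|\hat h_t(z)-h_t(z)|\le e^{V|z|^2/2-Ks/2}.\tag{A8}$$

The function $\Phi$ matches these envelopes on the two edges of the strip. Writing $z(w)=\sigma+i\omega$, direct calculation gives
$$\operatorname{Re}\Phi(w)=K\coth s\,\sin^2\varphi=\frac{rV\omega^2}2\qquad(w=s+i\varphi),$$
$$\operatorname{Re}\Phi(w)=\frac{K(\cosh s-\cos2\varphi)}{2\sinh s}-\frac{Ks}2=\frac{V|z(w)|^2}2-\frac{Ks}2\qquad\Big(w=\frac s2+i\varphi\Big).$$

**Step 3: the contour formula.** Let $w_0$ solve $z(w_0)=z_0$, using the principal branch of $\operatorname{arsinh}$. Step 4 shows that $w_0$ lies inside the strip.

Because $K$ is an integer, $f(w)=h_t(z(w))e^{-\Phi(w)}$ has period $2\pi i$. Cauchy's formula on an annulus, in the variable $e^w$, yields
$$f(w_0)=\frac1{2\pi}\int_0^{2\pi}\frac{f(s+i\varphi)}{1-e^{w_0-s-i\varphi}}\,d\varphi+\frac1{2\pi}\int_0^{2\pi}\frac{f(s/2+i\varphi)}{e^{w_0-s/2-i\varphi}-1}\,d\varphi .$$
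Define $\hat F_\lambda(t;\omega_0)$ by dropping the first integral, replacing $h_t$ by $\hat h_t$ in the second, and multiplying by $e^{\Phi(w_0)+\Psi(z_0)-\psi(\lambda)}$. For $\omega_0=0$ this is the estimate with weights (3).

By Step 2, the numerator in the dropped integral has modulus at most $3$, and the replacement changes the other numerator by at most $1$. Also $|e^{\Psi(z_0)-\psi(\lambda)}|\le1$. Therefore
$$|\hat F_\lambda(t;\omega_0)-F_\lambda(t;\omega_0)|\le e^{\operatorname{Re}\Phi(w_0)}\Big(\frac3{1-e^{\operatorname{Re}w_0-s}}+\frac1{e^{\operatorname{Re}w_0-s/2}-1}\Big).\tag{A9}$$

**Step 4: the exponent is negative.** Let $w_1>0$ solve $z(w_1)=\lambda$. We have $Vz(s/2)^2=K\tanh(s/2)\le\frac12\log n$. Together with (A6), this gives
$$\tfrac32\sinh^2(s/2)\le\sinh^2w_1\le(1-\eta/2)\sinh^2s .$$
The derivative of $\log\sinh$ is bounded on $[s_0/2,\infty)$. Hence $s/2+2\delta\le w_1\le s-2\delta$ for a constant $\delta>0$.

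On the real line, $\Phi(s)=\Phi'(s)=0$ and
$$\Phi''(w)=-\frac{2K\cosh(2w-s)}{\sinh s}<0 .$$
On $[s-\delta,s]$ this second derivative is at most $-2Ke^{-2\delta}$. It follows that
$$\Phi(w_1)\le\Phi(s-\delta)\le-\delta^2e^{-2\delta}K .$$

For $\operatorname{Re}\zeta>0$ we have $|1+\zeta^2|\ge(\operatorname{Re}\zeta)^2$, so $|\operatorname{arsinh}'\zeta|\le1/\operatorname{Re}\zeta$. Consequently
$$|w_0-w_1|\le|\omega_0|/\lambda\le CK^{-1/6}\le\delta$$
for large $K$. On the strip, $|\Phi'|\le K(1+\coth s)\le CK$. Hence
$$\operatorname{Re}\Phi(w_0)\le-\delta^2e^{-2\delta}K+CK^{5/6}.$$
The parenthesis in (A9) is bounded by a constant, so the error is at most $e^{-cK}$ for large $K$.

Finally, we reduce $c$ so that $c\le\eta s_0/4$. This ensures $\varepsilon\ge n^{-\eta/4}$, which is used below. ∎

### A1.3 Proofs of the corollaries

Work on the event that (1) and (A4) hold and $\rho\ge\rho_D$. It has probability at least $1-2n^{-\eta/2}$.

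*Corollary 1.* Given the labeled data, the coverage in step 4 is $F_\lambda(\hat t)$. Theorem 2 gives $F_\lambda(\hat t)\ge\min(1,1-\alpha+\varepsilon)$. It also gives $F_\lambda(t)<1-\alpha+3\varepsilon$ for all $t<\hat t$, which yields the upper bound when $F_\lambda$ is continuous.

If $n<n_0$ or $\alpha<n^{-\eta/4}$, marginal coverage is one. Otherwise it is at least $1-\alpha+n^{-\eta/4}-2n^{-\eta/2}\ge1-\alpha$. ∎

*Corollary 2.* Given the labeled data, let $p(\tau)$ be the density of $\tilde T$, which is known. Let $p(\tau,t)$ be its density jointly with the event that the test score is at most $t$. Fourier inversion gives
$$p(\tau,t)=\frac1{2\pi}\int e^{-i\omega\tau-\omega^2/(2\sqrt K)}F_\lambda(t;\omega)\,d\omega .$$
Define $\hat p(\tau,t)$ by restricting to $|\omega|\le K^{1/3}$, substituting $\hat F_\lambda(t;\omega)$, and taking the real part. Since $K$ exceeds a large constant,
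$$|\hat p(\tau,t)-p(\tau,t)|\le K^{1/3}e^{-cK}+K^{1/4}e^{-K^{1/6}/2}\le\varepsilon':=e^{-K^{1/7}}.$$
Set
$$\hat t(\tau)=\min\{t:\hat p(\tau,t)\ge(1-\alpha)p(\tau)+\varepsilon'\}.$$
As in Corollary 1, conditional coverage at $\tau$ is at least $1-\alpha$. If the score has no atoms, it is at most $1-\alpha+2\varepsilon'/p(\tau)$.

The average excess is then at most $\int\min(p(\tau),2\varepsilon')\,d\tau$. Since $\tilde T$ has variance at most $B^2+1$, Chebyshev's inequality bounds this integral by $4\varepsilon'L+(B^2+1)/L^2$ for every $L>0$. Take $L=(\varepsilon')^{-1/3}$. ∎

### A1.4 Proof of Proposition 1

(a) The half-space $\mathcal H=\{x:\langle u,x\rangle>\lambda-\sqrt\lambda\}$ satisfies $Q_\lambda(\mathcal H)\to1$ and $(n+m)P_X(\mathcal H)\to0$. Change the label law so that $Y=y$ on $\mathcal H$. Coverage under the new law forces $\mathbb P(y\in C(X_{\rm test}))\ge1-\alpha-o(1)$. The joint law of the labeled data and $X_{\rm test}$ has changed by only $o(1)$ in total variation.

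(b) A weighted conformal set includes a candidate label whenever the normalized test weight exceeds $\alpha$. The calibration likelihood ratios have mean one, so their sum is $O_{\mathbb P}(n)$. The test likelihood ratio is $\exp(\lambda^2/2+\lambda G)$ with $G$ standard normal. It exceeds $n^{1+\eta/2}$ with probability tending to one.

(c) Write $X_{\rm test}=\lambda'\hat\beta+G$, with $G\sim N(0,I_d)$ independent of $D$. The fits $\hat\beta$ and $\hat\beta_{-i}$ have norm at most $\nu^{-1/2}$. Replacing training point $i$ by $(X_{\rm test},y)$ gives the fit $\hat\beta_{-i}+\Delta_i$, where
$$\Delta_i=c_iA_{-i}^{-1}X_{\rm test},\qquad|c_i|\le1+|\langle\hat\beta_{-i},X_{\rm test}\rangle| .$$
We have $\|A_{-i}^{-1}\|\le1/(n\nu)$. Gaussian tail bounds therefore show that, with probability tending to one, for all $i$ and $y$,
$$|c_i|\le C\log n,\qquad|A_{-i}^{-1}X_{\rm test}|\le\frac C{\sqrt n},\qquad|\langle A_{-i}^{-1}X_i,X_{\rm test}\rangle|\le\frac{C\log n}{\sqrt n}.$$
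So the FCS weight of point $i$ is, uniformly in $i$ and $y$,
$$(1+o(1))\exp\{\lambda'\langle\hat\beta_{-i},X_i\rangle-\lambda'^2|\hat\beta_{-i}|^2/2\}.$$
The exponential has mean one. The argument in (b) now applies with $\lambda=\lambda'|\hat\beta|$. ∎

### A1.5 Proof of Proposition 2

Fix a unit vector $e$. Let $\Pi_i$ project onto the orthogonal complement of the training inputs $X_1,\dots,X_{i-1}$. Let $e_i$ be the unit vector along $\Pi_ie$, chosen arbitrarily if $\Pi_ie=0$. Whenever $\Pi_iX_i\ne0$,
$$|\Pi_{i+1}e|^2=|\Pi_ie|^2(1-a_i),\qquad a_i=\frac{\langle e_i,X_i\rangle^2}{|\Pi_iX_i|^2}.$$

A convex $1$-Lipschitz function of a library draw deviates from its median by more than $t$ with probability at most $4e^{-ct^2}$. This is Talagrand's inequality for bounded blocks [22], and Gaussian concentration otherwise. Given the past, $|\Pi_iX_i|$ is such a function, with second moment $\operatorname{rank}\Pi_i\ge d-i+1$. Also given the past, $\langle e_i,X_i\rangle^2$ has mean one and is subexponential by (A1).

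These facts and the martingale Bernstein inequality show that, outside an event of probability $Cne^{-cn^{1/4}}$,
$$|\Pi_iX_i|\ge\sqrt{d-i+1}-n^{1/8},\qquad\langle e_i,X_i\rangle^2\le n^{1/4}\qquad(i\le n),$$
$$\sum_{i\le n}\frac{\langle e_i,X_i\rangle^2}{d-i+1}\le(1+n^{-1/4})\sum_{i\le n}\frac1{d-i+1}\le-(1+n^{-1/4})\log(1-n/d).$$
Here we used that the denominators are comparable, since $d\ge(1+\eta)n$. On this event $\max_ia_i=O(n^{-3/4})$. Summing $\log(1-a_i)$ and applying Bernoulli's inequality gives
$$|\Pi_{n+1}e|^2\ge(1-n/d)^{1+Cn^{-1/4}}\ge1-(1+Cn^{-1/4})\,n/d .$$
Since $u$ lies in the span of the inputs, $\langle u,e\rangle^2\le1-|\Pi_{n+1}e|^2$. ∎

### A1.6 Proof of Theorem 3

In this proof, constants may depend on $a$, $\kappa'$ and $\alpha$. Note that $r\kappa(r)=\tanh(s)/s$ when $\cosh s=1/r$. By continuity we can choose $0<r_1<1/a<r_2<1$ and $\delta>0$ such that, with $s=\operatorname{arcosh}(1/r_2)$,
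$$r_1\kappa'>(1+\delta)^3\,\frac{\tanh s}s.\tag{A10}$$
Put $K=\lceil(1+\delta)(\log n)/s\rceil$ and
$$I=\big[(1+\delta)\sqrt{2K\tanh s},\ 2\lambda\big].$$

**Lemma A3.** *There are functions $f=f_n:\mathbb R\to[-1,1]$ with $\sup|f-\mathbf 1_I|=o(1)$ and*
$$|\mathbb Ef(G)f(G')|=o(1/n),$$
*uniformly over standard bivariate normal pairs $(G,G')$ with correlation in $[-r_2,r_2]$.*

*Proof.* Let $\mathsf h_k$ be the orthonormal Hermite functions in $L^2(\mathbb R)$. Mehler's formula states that, for $t>0$,
$$\sum_{k\ge0}e^{-(k+1/2)t}\mathsf h_k(x)\mathsf h_k(x')=\frac1{\sqrt{2\pi\sinh t}}\exp\Big\{-\frac{(x^2+x'^2)\cosh t-2xx'}{2\sinh t}\Big\}.\tag{A11}$$
On the diagonal it gives
$$\sum_{k<K}\mathsf h_k(x)^2\le(2\pi\sinh t)^{-1/2}\exp\{Kt-x^2\tanh(t/2)\}.$$
Taking $t=1/K$ bounds this sum by $C\sqrt K$ everywhere. On $J=I/\sqrt{\tanh s}$ we have $x^2\ge2(1+\delta)^2K$, so a small fixed $t$ bounds the sum there by $Ce^{-cK}$.

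Let $\Pi$ project onto $\mathsf h_0,\dots,\mathsf h_{K-1}$. Since $|J|=O(\sqrt{\log n})$, Cauchy–Schwarz gives $\sup|\Pi\mathbf 1_J|=o(1)$. Put $f_0=\mathbf 1_J-\Pi\mathbf 1_J$ and
$$f(\tau)=\frac{f_0(\tau/\sqrt{\tanh s})}{\max(1,\sup|f_0|)} .$$

At correlation $r_2=1/\cosh s$, the density of $(G,G')/\sqrt{\tanh s}$ is a constant multiple of (A11) with $t=s$. The first $K$ Hermite coefficients of $f_0$ vanish, so
$$0\le\mathbb Ef(G)f(G')\le Ce^{-Ks}|J|=o(1/n).$$
By the expansion of $f$ in Hermite polynomials, $\mathbb Ef(G)f(G')$ is a power series in the correlation with nonnegative coefficients. The bound therefore extends to all of $[-r_2,r_2]$. ∎

**The label laws.** Fix $p\in(\max(\alpha,1-\alpha),1)$ and $t_0>0$. For a unit vector $\theta$ and $b\in\{-1,0,1\}$, put $\tau=\langle\theta,x\rangle$ and generate the label at $x$ as follows.

- With probability $p$ the point is a *signal*. Then $Y=\tau$ if $|\tau|\le t_0$, and $Y$ is uniform on $[-1,1]$ otherwise.
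- With probability $1-p$ the point is a *probe*. Then $|Y|$ is uniform on $[1,2]$, and its sign is drawn independently with mean $bf(\tau)$.

**The design reaches $I$.** Let $\mathbf X$ be the matrix of training inputs and $\mathbf Y$ the vector of training labels. The fitted coefficients are
$$\mathbf X^+\mathbf X\theta+\mathbf X^+(\mathbf Y-\mathbf X\theta).$$
The first term is the projection of $\theta$ onto a uniformly random $n$-dimensional subspace, so its squared norm tends to $1/a$. The smallest singular value of $\mathbf X$ is at least $(\sqrt a-1-o_{\mathbb P}(1))\sqrt n$ [23]. Moreover,
$$|\mathbf Y-\mathbf X\theta|^2\le\sum_{i\le n}(2+|\tau_i|)^2\,\mathbf 1\{i\text{ is a probe or }|\tau_i|>t_0\}.$$
Taking $p$ close to one and $t_0$ large makes the second term smaller than any given constant, with probability tending to one. We fix them so that $\mathbb P(\langle u,\theta\rangle\ge\sqrt{r_1})\to1$, uniformly in $\theta$ and $b$.

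Given $D$, the variable $\langle\theta,X_{\rm test}\rangle$ is $N(\lambda\langle u,\theta\rangle,1)$. By (A10), it lies in $I$ with probability tending to one. Hence, for $b=\pm1$ and uniformly in $y\in[-1,1]$,
$$F_\lambda(y)=\frac{p(1+y)}2+(1-p)\mathbf 1\{b=-1\}+o_{\mathbb P}(1).\tag{A12}$$

**The data do not reveal $b$.** Draw $\theta$ uniformly from the sphere. Reveal the type of each of the $n+m$ labeled points, and reveal $(X_i,\tau_i)$ for the signals. The law of this information does not depend on $b$.

Given this information, the projection $\theta_\parallel$ of $\theta$ onto the span of the signal inputs is known. The remainder of $\theta$ is uniform on a sphere in a space of dimension at least $d-n-m\ge cn$. Since $|\theta_\parallel|^2\to p/a$ in probability, we may restrict to the event $|\theta_\parallel|^2\le1/a$. By concentration on the sphere, two independent posterior draws then satisfy $|\langle\theta,\theta'\rangle|\le r_2$, except with probability $e^{-cn}$.

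The only remaining data that carry information about $b$ are the inputs and signs of the $N\le2n$ probes. Their conditional $\chi^2$ divergence under $b=\pm1$ from their law under $b=0$ satisfies
$$1+\chi^2=\mathbb E_{\theta,\theta'}\Big(1+\mathbb E_X\big[f(\langle\theta,X\rangle)f(\langle\theta',X\rangle)\big]\Big)^N\le e^{o(1)}+e^{-cn+o(n)}.$$
The first term uses Lemma A3. The second uses $\mathbb Ef(G)^2=o(1)$.

Thus $\chi^2\to0$. Since $X_{\rm test}$ is generated from the labeled data by a fixed rule, the joint laws of the labeled data and $X_{\rm test}$ under the two mixtures $b=\pm1$ are $o(1)$ apart in total variation.

**Conclusion.** Take $\Delta=(1-p)/3$. By (A12), the limiting values of $F_\lambda(0)$ under the two mixtures differ by $3\Delta$. Any estimator therefore errs by at least $\Delta$ with probability at least $1/2-o(1)$ under one mixture, and hence for some $\theta$. This proves (a).

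For (b), choose $y_0\in(-1,1)$ with
$$\frac{p(1+y_0)}2=1-\alpha-\frac{1-p}2 .$$
Under the mixture $b=1$, coverage implies
$$1-\alpha\le\mathbb P(U>y_0)+\mathbb P(Y_{\rm test}\le y_0).$$
By (A12), $\mathbb P(U>y_0)\ge(1-p)/2-o(1)$. The same bound then holds under the mixture $b=-1$. Under that mixture, $F_\lambda(y_0)\to1-\alpha+(1-p)/2$ in probability. Part (b) follows for some $\theta$. ∎

### A1.7 Proof of Proposition 3

Here $Y$ denotes the clipped label, and constants depend only on $B$. Put $b=\mathbb E\hat\beta$, $\beta=\mathbb E[XY]$ and $R_i=Y_i-\langle\hat\beta_{-i},X_i\rangle$. The standard leave-one-out identities are
$$\hat\beta-\hat\beta_{-i}=\frac{A_{-i}^{-1}X_iR_i}{1+H_i},\qquad Y_i-\langle\hat\beta,X_i\rangle=\frac{R_i}{1+H_i}.$$

**Alignment.** Fix a unit vector $e$. Given the other points, $n\langle e,A_{-i}^{-1}X_i\rangle$ and $R_i$ are sub-Gaussian with bounded scale. Hence $\|\langle e,\hat\beta-\hat\beta_{-i}\rangle\|_{L^q}\le Cq/n$ for $q\ge2$. The Doob martingale differences of $\langle e,\hat\beta\rangle$ obey the same bound up to a factor of two. Burkholder's inequality gives
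$$\|\langle e,\hat\beta-b\rangle\|_{L^q}\le Cq^2/\sqrt n.\tag{A13}$$
Taking $q=cn^{1/8}$ gives $\mathbb P(\langle e,\hat\beta-b\rangle>n^{-1/4})\le e^{-cn^{1/8}}$. So
$$\rho_D=(|b|+n^{-1/4})/|\hat\beta|$$
is an alignment bound.

**Estimation.** The normal equations give $\nu b=\mathbb E[X_1R_1/(1+H_1)]$. Given $A_{-1}$, the quadratic form $H_1$ has mean $\operatorname{tr}A_{-1}^{-1}$ and variance at most $C\|A_{-1}^{-1}\|_F^2=O(1/n)$. Replacing one training point changes this trace by $O(1/n)$. The Efron–Stein inequality then gives $\operatorname{Var}H_1=O(1/n)$.

By Cauchy–Schwarz in each direction, we may replace $(1+H_1)^{-1}$ by $\bar h$ at a cost of $O(n^{-1/2})$ in norm. Also $\mathbb E[X_1R_1]=\beta-b+O(1/n)$. Therefore
$$b=\frac{\bar h}{\bar h+\nu}\,\beta+O(n^{-1/2}).\tag{A14}$$
The calibration average in $\hat\rho^{\,2}$ has mean $\langle b,\beta\rangle$ and, by (A13), variance $O(1/m)$. Multiplied by $\bar h/(\bar h+\nu)$, it thus estimates $|b|^2$ with mean squared error $O(1/m)$. Since $(|b|+n^{-1/4})^2=|b|^2+O(n^{-1/4})$, Chebyshev's inequality gives
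$$\mathbb P(\hat\rho<\rho_D)\le Cn^{2/5}/m\le n^{-1/2}.$$

**The bound is below one.** Assume the additional hypotheses, and put $U_i=X_i(Y_i-\langle b,X_i\rangle)$. Then
$$A(\hat\beta-b)=\sum_i(U_i-\mathbb EU_i)+nb'$$
for a nonrandom vector $b'$ of bounded norm. The covariance of $U_i$ has bounded operator norm. When we expand the squared norm, the cross terms have mean zero and variance $O(n^3)$. The diagonal terms also have total variance $O(n^3)$. Using $\operatorname{Var}|X|^2=O(d)$ to compute their mean, we obtain
$$|A(\hat\beta-b)|^2\ge nd\,\mathbb E(Y-\langle b,X\rangle)^2-o_{\mathbb P}(n^2).$$

By (A14), $|b|\le\|Y\|_{L^2}/(1+\nu)+o(1)$, so the expectation on the right is bounded below by a positive constant. Also $\|A\|\le Cn$ with probability tending to one, as the inputs are sub-Gaussian and $d\le Bn$ [23]. Hence $|\hat\beta-b|^2\ge c$ with probability tending to one.

Finally, (A13) gives $|\hat\beta|^2=|b|^2+|\hat\beta-b|^2+o_{\mathbb P}(1)$, while $\hat\rho^{\,2}|\hat\beta|^2=|b|^2+o_{\mathbb P}(1)$. Since $|\hat\beta|^2\le1/\nu$, it follows that $\hat\rho\le1-c'$ with probability tending to one. ∎
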